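# A Short Proof of Factor 3 for the Metric Multilevel Facility Location Problem with Linear/Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu, Du and Wu obtained the approximation ratios $1+\frac{2}{1-e^{-2}}$ and $3$ for metric multilevel facility location with monotone submodular and linear penalties, respectively. We derive both guarantees from one short argument. It gives a deterministic 3-approximation algorithm for any number of levels and any nonnegative submodular penalty function given by a value oracle. The analysis uses no dual program, filtering or parameter tuning.

**Keywords:** Multilevel facility location problem · Submodular penalty · LP-rounding

## 1 Introduction

Facility location problems trade the cost of opening facilities against the cost of reaching them. In the multilevel version, each client needs a chain of facilities, such as a shop, a depot and a factory.

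An instance of the $k$-level facility location problem ($k$-LFLP) has a client set $\mathcal D$ and disjoint nonempty facility sets $\mathcal F^1,\dots,\mathcal F^k$ with union $\mathcal F$. Opening facility $i$ costs $f_i\ge0$. The distances $c$ on $\mathcal D\cup\mathcal F$ are nonnegative and symmetric, and obey the triangle inequality. A *path* is a member $p=(i_1,\dots,i_k)$ of $\mathcal P=\mathcal F^1\times\dots\times\mathcal F^k$. Once the facilities of $p$ are open, client $j$ can be connected to $p$ at cost
$$c_{jp}=c_{ji_1}+c_{i_1i_2}+\dots+c_{i_{k-1}i_k}.$$
Every client must be connected, and the total opening and connection cost is to be minimized.

For $k=1$, a long line of work has reached the hardness threshold $1.463\ldots$ of Guha and Khuller [8]; see Hajiaghayi et al. [9]. For general $k$, Aardal et al. [1] obtained the ratio 3, and Krishnaswamy and Sviridenko [11] proved a hardness bound of 1.61.

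In the $k$-LFLP *with penalties*, we may reject a set $S\subseteq\mathcal D$ at cost $h(S)\ge0$ and connect only the other clients. The penalties are *submodular* if $h(A)+h(B)\ge h(A\cup B)+h(A\cap B)$ for all $A,B\subseteq\mathcal D$. They are *linear* if $h(S)=\sum_{j\in S}q_j$.

For one level and monotone submodular penalties, Hayrapetyan et al. [10] turned any LP-based ratio $\rho$ without penalties into the ratio $1+\rho$, and Li et al. [14] obtained the ratio 2. For $k$ levels, Li, Wang and Xu [12] obtained the ratio 6. Li, Xu, Du and Wu [13] improved this to $1+\frac2{1-e^{-2}}\approx3.31$, and obtained 3 for linear penalties. For constant $k$, more involved methods go below 3: see Byrka et al. [3] for linear penalties, and Zhang et al. [17] for submodular penalties (ratio 2.9444, quoted from memory). We do not improve those bounds.

Our contribution is a simpler proof of both guarantees of [13], by a different algorithm that achieves the ratio 3 for every nonnegative submodular $h$. The number $k$ is part of the input, and $h$ need not be monotone. As usual, the data are rational, and $h$ is given by an oracle whose values have polynomial encoding length.

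For submodular penalties, the method of [13] applies a threshold to a fractional solution and rescales what remains. It then calls the randomized filtering algorithm of Wu and Xu [16]. The guarantee rests on the bifactor analysis of that algorithm, an optimality condition from [14], and the balancing of two parameters. We need none of these. Instead, we subtract a small multiple of a 0/1 vector from the fractional optimum and read off one inequality (Lemma 1), after which plain clustering suffices. Outside results are used only to solve the relaxation, a step that [13] also requires.

Most parts of the algorithm are known.

- The convex relaxation follows Chudak and Nagano [4] and [13, 14].
- Rejecting every client that is fractionally rejected is the rule used in [13] for linear penalties. As we recall it, the reduction in [10] uses the same idea and pays for the rejected set through the dual.
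- The clustering is that of Chudak and Shmoys [5] and Aardal et al. [1], derandomized in the standard way. Centers are ordered by primal distances, as in the dual-free analysis of Byrka et al. [2].

Without penalties, Lemma 1 is a familiar consequence of complementary slackness. What we add is its direct primal proof, and the observation that a single copy of the fractional optimum pays for the submodular penalty and the longest connections together.

Section 2 treats submodular penalties, and Sect. 3 specializes the result to linear penalties.

## 2 Multilevel Facility Location Problem with Submodular Penalties

Let $x_{jp}$, $y_i$ and $z_j$ equal 1 when client $j$ uses path $p$, facility $i$ is open, and client $j$ is rejected, respectively. The problem is

$$
\begin{aligned}
\min\ &\sum_{i\in\mathcal F}f_iy_i+\sum_{j\in\mathcal D}\sum_{p\in\mathcal P}c_{jp}x_{jp}+h(\{j:z_j=1\})\\
\text{s.t. }&\sum_{p\in\mathcal P}x_{jp}+z_j=1,\quad\forall j\in\mathcal D,\\
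&\sum_{p\ni i}x_{jp}\le y_i,\quad\forall j\in\mathcal D,\ i\in\mathcal F,\\
&x,y,z\text{ binary}.
\end{aligned}\tag{1}
$$

The relaxation keeps the first two families of constraints, replaces the last line by $x,y,z\ge0$, and minimizes

$$
\Phi(x,y,z)=\sum_{i\in\mathcal F}f_iy_i+\sum_{j\in\mathcal D}\sum_{p\in\mathcal P}c_{jp}x_{jp}+\hat h(z).\tag{2}
$$

Note that $y$ has no upper bound. Here $\hat h$ is the Lovász extension
$$\hat h(z)=\int_0^1h(\{j:z_j>t\})\,dt,\qquad z\in[0,1]^{\mathcal D}.$$
It has the following properties, where $\mathbf 1_S$ is the indicator vector of $S$.

**Property 1.** $\hat h\ge0$ and $\hat h(\mathbf 1_S)=h(S)$.

**Property 2.** If $z\in[0,1]^{\mathcal D}$ vanishes outside $S$ and $0<\varepsilon<1$, then
$$\hat h\big(\varepsilon\mathbf 1_S+(1-\varepsilon)z\big)=\varepsilon h(S)+(1-\varepsilon)\hat h(z).$$

Property 1 is immediate. For Property 2, the level set of $\varepsilon\mathbf 1_S+(1-\varepsilon)z$ is $S$ when $0\le t<\varepsilon$, and is $\{j:z_j>s\}$ when $t=\varepsilon+(1-\varepsilon)s$ with $s\in[0,1]$.

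Let $\mathrm{OPT}$ and $\mathrm{LP}$ be the optimal values of (1) and (2). Property 1 gives $\mathrm{LP}\le\mathrm{OPT}$.

**Solving the relaxation.** This step is standard and uses two published results.

- (Edmonds [6], Lovász [15].) For submodular $h$, the value $\hat h(z)$ is the maximum, over all orderings $j_1,\dots,j_n$ of $\mathcal D$, of the affine function
$$h(\emptyset)+\sum_{r=1}^n\big(h(\{j_1,\dots,j_r\})-h(\{j_1,\dots,j_{r-1}\})\big)z_{j_r}.$$
Any ordering with $z_{j_1}\ge\dots\ge z_{j_n}$ attains the maximum.
- (Grötschel et al. [7, Chap. 6].) A rational linear program with polynomially many variables, and with objective and constraints each of polynomial encoding length, can be solved exactly in polynomial time if its constraints can be separated in polynomial time.

Replace $\hat h(z)$ by a variable bounded below by these affine functions. Sorting $z$ separates the new constraints. Replace the variables $x_{jp}$ of client $j$ by a flow of value $1-z_j$ in the layered network $j\to\mathcal F^1\to\dots\to\mathcal F^k$, with arc costs $c$ and inflow at most $y_i$ at each facility $i$. Solve this linear program and decompose the flows into paths. In polynomial time, this gives an optimal solution $(x^*,y^*,z^*)$ of (2) with polynomially many nonzero entries.

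**The key inequality.** From now on, let $S=\{j:z^*_j>0\}$. For $j\notin S$, the numbers $x^*_{jp}$ sum to 1, and we set

$$
P_j=\{p:x^*_{jp}>0\},\qquad C_j=\sum_{p\in P_j}c_{jp}x^*_{jp},\qquad R_j=\max_{p\in P_j}c_{jp}.
$$

Let $F_j$ be the set of facilities on the paths of $P_j$.

**Lemma 1.** $\displaystyle h(S)+\sum_{j\notin S}R_j\le\mathrm{LP}$.

*Proof.* Let $\tilde x$ be the 0/1 vector that assigns each $j\notin S$ to one path $p\in P_j$ with $c_{jp}=R_j$, and assigns the clients of $S$ to no path. Take $\varepsilon\in(0,1)$ smaller than every positive entry of $x^*$ and $z^*$. Define $(x,y,z)$ by

$$
(x^*,y^*,z^*)=\varepsilon\,(\tilde x,0,\mathbf 1_S)+(1-\varepsilon)\,(x,y,z).
$$

Then $(x,y,z)$ is feasible for (2):

- It is nonnegative, by the choice of $\varepsilon$.
- It satisfies the equations, because both $(x^*,z^*)$ and $(\tilde x,\mathbf 1_S)$ do.
- It satisfies $\sum_{p\ni i}x_{jp}\le y_i$, because $x\le x^*/(1-\varepsilon)$ and $y=y^*/(1-\varepsilon)$.

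Since $z$ vanishes outside $S$, Property 2 gives

$$
\mathrm{LP}=\varepsilon\Big(h(S)+\sum_{j\notin S}R_j\Big)+(1-\varepsilon)\,\Phi(x,y,z).
$$

The lemma follows from $\Phi(x,y,z)\ge\mathrm{LP}$. ∎

The lemma lets us reject all of $S$ and still afford a detour of $2R_j$ for every other client $j$. Those clients are fully served by $x^*$, so they can be clustered without rescaling. Write $f(p)=\sum_{i\in p}f_i$.

**Algorithm 1**

**Step 1.** Compute an optimal solution $(x^*,y^*,z^*)$ of (2).

**Step 2.** Reject $S=\{j:z_j^*>0\}$, and set $U:=\mathcal D\setminus S$.

**Step 3.** While $U\ne\emptyset$, do the following.

- **Step 3.1.** Choose a *center* $j\in U$ minimizing $R_j+C_j$, and set $K:=\{u\in U:F_u\cap F_j\ne\emptyset\}$.
- **Step 3.2.** Open a path $p\in P_j$ minimizing $f(p)+|K|\,c_{jp}$.
- **Step 3.3.** Connect every client of $K$ to $p$, and set $U:=U\setminus K$.

**Theorem 2.** *For the metric $k$-LFLP with a nonnegative submodular penalty function given by a value oracle, Algorithm 1 runs in deterministic polynomial time and returns a solution of cost at most $3\,\mathrm{LP}\le3\,\mathrm{OPT}$.*

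*Proof.* Each iteration removes its center from $U$, and each $P_j$ has polynomial size. Hence the algorithm returns a feasible solution in polynomial time.

Consider an iteration with center $j$, cluster $K$ and path $p$. For $u\in K$, pick $i\in F_u\cap F_j$. The triangle inequality gives $c_{ui}\le R_u$ and $c_{ij}\le R_j$, and then

$$
c_{up}\le c_{ui}+c_{ij}+c_{jp}\le R_u+R_j+c_{jp}.
$$

The minimum in Step 3.2 is at most the average with weights $x^*_{jp'}$. Since $\sum_{p'\ni i}x^*_{jp'}\le y_i^*$ for every facility $i$,

$$
f(p)+|K|\,c_{jp}\le\sum_{p'\in P_j}x^*_{jp'}\big(f(p')+|K|\,c_{jp'}\big)\le\sum_{i\in F_j}f_iy_i^*+|K|\,C_j.
$$

By these two bounds and the choice of $j$, the iteration costs at most

$$
\sum_{i\in F_j}f_iy_i^*+\sum_{u\in K}(R_u+R_j+C_j)\le\sum_{i\in F_j}f_iy_i^*+\sum_{u\in K}(C_u+2R_u).
$$

The clusters partition $\mathcal D\setminus S$. The sets $F_j$ of distinct centers are disjoint, because no client $u$ with $F_u\cap F_j\neq\emptyset$ remains in $U$ after the iteration of $j$. Summing over the iterations and adding the penalty, the total cost is at most

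$$
\Big(\sum_{i\in\mathcal F}f_iy_i^*+\sum_{u\notin S}C_u\Big)+\Big(h(S)+2\sum_{u\notin S}R_u\Big).
$$

The first bracket is at most $\mathrm{LP}$, since it omits only nonnegative terms of $\Phi(x^*,y^*,z^*)$. The second is at most $2\,\mathrm{LP}$, by Lemma 1 and $h(S)\ge0$. ∎

Since $3<1+\frac2{1-e^{-2}}$, this establishes the approximation guarantee of [13, Theorem 1].

## 3 Multilevel Facility Location Problem with Linear Penalties

The guarantee of [13, Theorem 3] needs no separate algorithm.

**Theorem 3.** *Algorithm 1 is a deterministic 3-approximation algorithm for the metric $k$-LFLP with linear penalties $q_j\ge0$.*

*Proof.* The function $h(A)=\sum_{j\in A}q_j$ is nonnegative and submodular, so Theorem 2 applies. ∎

In this case $\hat h(z)=\sum_jq_jz_j$. The flow form of (2) is then a linear program of polynomial size, and neither of the two results quoted in Sect. 2 is needed beyond ordinary linear programming.

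## References

1. Aardal, K., Chudak, F., Shmoys, D.: A 3-approximation algorithm for the $k$-level uncapacitated facility location problem. Inf. Process. Lett. **72**, 161–167 (1999)
2. Byrka, J., Ghodsi, M., Srinivasan, A.: LP-rounding algorithms for facility-location problems. arXiv:1007.3611 (2010)
3. Byrka, J., Li, S., Rybicki, B.: Improved approximation algorithm for $k$-level UFL with penalties, a simplistic view on randomizing the scaling parameter. In: WAOA 2013. LNCS, vol. 8447, pp. 85–96. Springer (2014)
4. Chudak, F., Nagano, K.: Efficient solutions to relaxations of combinatorial problems with submodular penalties via the Lovász extension and non-smooth convex optimization. In: Proceedings of SODA (2007)
5. Chudak, F., Shmoys, D.: Improved approximation algorithms for the uncapacitated facility location problem. SIAM J. Comput. **33**, 1–25 (2003)
6. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach (1970)
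7. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
8. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31**, 228–248 (1999)
9. Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)
10. Hayrapetyan, A., Swamy, C., Tardos, É.: Network design for information networks. In: Proceedings of SODA, pp. 933–942 (2005)
11. Krishnaswamy, R., Sviridenko, M.: Inapproximability of the multi-level uncapacitated facility location problem. In: Proceedings of SODA, pp. 718–734 (2012)
12. Li, G., Wang, Z., Xu, D.: An approximation algorithm for the $k$-level facility location problem with submodular penalties. J. Ind. Manag. Optim., pp. 521–529 (2012)
13. Li, G., Xu, D., Du, D., Wu, C.: Approximation algorithms for the multilevel facility location problem with linear/submodular penalties. In: FAW 2015. LNCS, vol. 9130, pp. 162–169. Springer (2015)
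14. Li, Y., Du, D., Xiu, N., Xu, D.: Improved approximation algorithms for the facility location problems with linear/submodular penalties. Algorithmica, doi:10.1007/s00453-014-9911-7
15. Lovász, L.: Submodular functions and convexity. In: Mathematical Programming: The State of the Art, pp. 235–257. Springer (1983)
16. Wu, C., Xu, D.: An improved approximation algorithm for the $k$-FLP with soft capacities. Acta Math. Appl. Sin. (as cited in [13])
17. Zhang, L., Yuan, J., Xu, Z., Li, Q.: A combinatorial approximation algorithm for $k$-level facility location problem with submodular penalties. J. Comb. Optim. (2023)
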